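# CONVERGENCE AND UNSOLVABILITY THEOREMS FOR SPLIT COMMON FIXED POINT PROBLEMS IN BANACH SPACES EMBEDDED IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space continuously embedded in a separable Hilbert space $H_1$, and let $A$ be a bounded linear operator from $X$ to a Hilbert space $H_2$. We determine the pairs $(X,A)$ for which an algorithm can find $x\in X$ with $Sx=x$ and $TAx=Ax$ whenever such a point exists. Here $S$ and $T$ are demicontractive mappings of $H_1$ and $H_2$ with known constants, and $I-S$, $I-T$ are demiclosed at zero. The pairs are exactly those for which minimum-norm solutions always exist in some equivalent norm. For them, a damped Mann iteration converges in $H_1$ to the minimum-norm solution, and convergence in the norm of $X$ is attainable if and only if $X$ is also separable. For every other pair, no deterministic method based on evaluations of $S$ and $T$ always succeeds. This remains true if the mappings are firmly nonexpansive, the solution is unique, and finitely many successive weak limits are allowed. Among the applications is a characterization of reflexivity for separable Banach spaces.

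2020 *Mathematics Subject Classification.* 47J25, 47H09, 46B10, 03E15.

*Key words and phrases.* Demicontractive mappings, split common fixed point problems, minimum-norm solutions, semi-embeddings, Borel selections.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $H_1$ is separable, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to either of them. We fix a Banach space $(X,\|\cdot\|_X)$ continuously embedded in $H_1$ and a bounded linear operator $A:X\to H_2$. We write $F(S)$ for the fixed point set of $S$, $P_C$ for the metric projection onto $C$, and $\rightharpoonup$ for weak convergence in a Hilbert space.

**Definition 1.1.** Let $k<1$. A self-mapping $S$ of a Hilbert space with $F(S)\ne\emptyset$ is *$k$-demicontractive* if $\|Sx-q\|^2\le\|x-q\|^2+k\|x-Sx\|^2$ for all $x$ and all $q\in F(S)$. Equivalently,
$$2\langle x-Sx,x-q\rangle\ge(1-k)\|x-Sx\|^2. \tag{1.1}$$

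In this case $F(S)$ is the set of $q$ that satisfy (1.1) for every $x$, so it is closed and convex. Nonexpansive mappings with a fixed point are $0$-demicontractive. This covers firmly nonexpansive mappings, such as projections and proximity operators.

Given demicontractive mappings $S:H_1\to H_1$ and $T:H_2\to H_2$, the *split common fixed point problem in $X$* asks for a point of
$$\Omega:=\{x\in X: x\in F(S),\ Ax\in F(T)\}. \tag{1.2}$$

For $X=H_1$ this is the problem of Censor and Segal [8], which contains the split feasibility problem of Censor and Elfving [6]. Moudafi [16] gave a weakly convergent algorithm for demicontractive mappings. Shehu [20] proved, under demiclosedness but with no compactness assumption, that the iteration
$$y_n=x_n+\gamma A^*(T-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n-\beta_n)y_n+\beta_nSy_n \tag{1.3}$$
converges strongly to the solution of minimum norm.

In the inverse problems behind (1.2), the unknown is often required to be continuous, summable or of bounded variation, and $A$ may be defined only on such a space. Even when (1.3) makes sense, its limit need not belong to that space. Banach space methods have been developed under uniform convexity and smoothness assumptions (see, for example, [19, 21, 23]), and nonsmooth penalties are treated in [4, 15]. These works give sufficient conditions. They do not say when a convergent algorithm exists at all.

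Our purpose is to answer this question for (1.2). The answer is the following condition.

**(W)** *Every bounded sequence in $X$ has a subsequence $\{x_{n_j}\}$ such that $x_{n_j}\rightharpoonup x$ in $H_1$ and $Ax_{n_j}\rightharpoonup Ax$ in $H_2$ for some $x\in X$.*

If (W) holds, an extension of (1.3) converges to the solution that is smallest in a suitable equivalent norm (Theorem 3.1). If (W) fails, every deterministic method fails on some problem with a unique solution (Theorem 3.2), and for every equivalent norm some consistent problem has no smallest solution (Theorem 3.3). Thus the existence of minimum-norm solutions is equivalent to the possibility of computing any solution. For separable $X$ there is also no intermediate case: if finitely many successive weak limits suffice, then one norm limit suffices.

The closest earlier necessary and sufficient condition known to us concerns linear equations. Vinokurov, Petunin and Plichko [24] showed that the inverse of an injective operator on a separable Banach space is regularizable exactly when the adjoint has norming range. The embedding of $C[0,1]$ in $L^2(0,1)$ satisfies their condition but not (W), so convex constraints change the answer. For $A=0$, condition (W) says that the embedding is, after renorming, a semi-embedding in the sense of [5]. The counterexamples in [3, 12] concern particular iterations, and Neumann [17] studies the computability of fixed points in uniformly convex spaces.

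Several tools are borrowed. Damping in the dual variable appears in [14, 21], and our renorming follows Davis and Johnson [9]. Methods with several limits are Hansen's towers of algorithms [11]. The coding by trees in Theorem 3.2 is a convex version of Hurewicz's classical argument for compact sets (see [13, Section 27]).

## 2. Preliminaries

**Definition 2.1.** We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $\|x_n-Sx_n\|\to0$ together imply $Sx=x$. This holds for every nonexpansive $S$ [2].

**Definition 2.2.** A *procedure* evaluates $S$ or $T$ at finitely many points and returns an element of $X$. Each evaluation, the decision to stop, and the output are determined by the values obtained so far. The rules are arbitrary and may depend on $X$ and $A$; they need not be continuous, measurable or computable.

A *method of height* $r\ge1$ is a family of procedures with outputs $x_{n_1,\dots,n_r}$. It *solves* (1.2) for $(S,T)$ if all its procedures stop and
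$$\lim_{n_r\to\infty}\cdots\lim_{n_1\to\infty}x_{n_1,\dots,n_r}$$
exists and belongs to $\Omega$, each limit being taken weakly in $H_1$.

Ordinary iterative algorithms, with any amount of memory, are methods of height one. We use three known results.

**Lemma 2.3** (Xu [25])**.** *Suppose that $d_n\ge0$ and $d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\sigma_n$ for all large $n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\sigma_n\le0$. Then $d_n\to0$.*

**Lemma 2.4** (Simons [22])**.** *Let $\{g_m\}$ be a uniformly bounded sequence of real functions on a set $\Lambda$. Suppose that $\sum c_mg_m$ attains its supremum whenever $c_m\ge0$ and $\sum c_m=1$. Then*
$$\sup_\Lambda\limsup_m g_m\ \ge\ \inf\Big\{\sup_\Lambda g: g\in\operatorname{conv}\{g_m\}\Big\}.$$

**Lemma 2.5** ([13, Theorems 13.7 and 22.4])**.**

(i) *Every Borel subset of $\{0,1\}^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

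(ii) *For every countable ordinal $\kappa\ge1$, some Borel subset of $\{0,1\}^{\mathbb N}$ is not of class $\mathbf\Sigma^0_\kappa$.*

We next describe (W) and its failure. Part (i) below is the standard Baire category argument for semi-embeddings (compare [5]).

**Lemma 2.6.**

(i) *Condition* (W) *holds if and only if $\Gamma:=\{(x,Ax):x\in X\}$ is an $F_\sigma$ subset of $H_1\times H_2$.*

(ii) *If* (W) *fails, there is a set $Q$, equal to $H_2$ or to a closed hyperplane, such that $M:=A^{-1}(Q)$ contains an $X$-bounded sequence $\{z_n\}$ converging in the norm of $H_1$ to a point $h\notin M$.*

*Proof.* Let $K$ be the closure of $\{(x,Ax):\|x\|_X\le1\}$ in $H_1\times H_2$. This set is weakly compact, so (W) is equivalent to $K\subset\Gamma$.

(i) If $K\subset\Gamma$, then $\Gamma=\bigcup_n nK$. Conversely, let $\Gamma=\bigcup_nF_n$ with each $F_n$ closed. By Baire's theorem, one of the sets $\{x:(x,Ax)\in F_n\}$ contains a closed ball of $X$, say with centre $x_0$ and radius $r>0$. Then $(x_0,Ax_0)+rK\subset F_n\subset\Gamma$, and hence $K\subset\Gamma$.

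(ii) Choose $x_n$ with $\|x_n\|_X\le1$ and $(x_n,Ax_n)\to(u,v)\notin\Gamma$. If $u\notin X$, take $Q=H_2$, $z_n=x_n$ and $h=u$. Otherwise $w:=v-Au\ne0$. Take $Q=\{y:\langle y,w\rangle=1\}$, $h=0$ and, for large $n$,
$$z_n=\frac{x_n-u}{\langle A(x_n-u),w\rangle}.$$
The denominators tend to $\|w\|^2$, so this sequence has the required properties. $\square$

The set $M$ is a closed affine subspace of $X$. Consequently, if $\{u_n\}\subset M$ is bounded in $X$, $u\in H_1\setminus M$, $\theta_n\ge0$ and $\theta:=\sum\theta_n\le1$, then
$$\sum_n\theta_nu_n+(1-\theta)u\in M\quad\Longleftrightarrow\quad\theta=1. \tag{2.1}$$
Indeed, for $z\in M$ the sum $\sum\theta_n(u_n-z)$ lies in the linear space $M-z$, whereas $u-z$ does not.

**Definition 2.7.** An equivalent norm $N$ on $X$ is *admissible with constant* $a>0$ if it has the first two of the following properties.

(N1) The closed unit ball of $N$ is closed in $H_1$.

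(N2) The functions $N(x)^2-\|x\|^2$ and $a^2N(x)^2-\|Ax\|^2$ are convex on $X$.

(N3) If $x_n,x\in X$, $\|x_n-x\|\to0$ and $N(x_n)\to N(x)$, then $N(x_n-x)\to0$.

By convexity, (N1) makes $N$ lower semicontinuous for the weak topology of $H_1$.

**Lemma 2.8.** *If* (W) *holds, then $X$ has an admissible norm. If $X$ is also separable, this norm can be chosen to satisfy* (N3).

*Proof.* Let $V$ be the closure in $H_1$ of the unit ball of $X$. By (W), $V\subset X$. Since $V$ is bounded and closed in $H_1$, its gauge $\nu$ is a complete norm on $X$. As $\nu\le\|\cdot\|_X$, the two norms are equivalent by the open mapping theorem.

Choose finite-dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ of $X$, with dense union if $X$ is separable. Put
$$\nu_j(x)=\min_{e\in E_j}\nu(x-e),\qquad N(x)^2=\|x\|^2+\|Ax\|^2+\sum_{j\ge0}2^{-j}\nu_j(x)^2 .$$
Then $N$ is an equivalent norm, and (N2) holds with $a=1$.

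Let $\{x_n\}$ be bounded in $X$ and converge to $x$ in $H_1$. By (W), $x\in X$ and $Ax_n\rightharpoonup Ax$. The nearest points to $x_n$ in $E_j$ form a relatively compact sequence, and $\nu$ is lower semicontinuous in $H_1$. Therefore $\nu_j(x)\le\liminf_n\nu_j(x_n)$. Thus every summand of $N^2$ is lower semicontinuous along $\{x_n\}$, and Fatou's lemma gives (N1).

If in addition $N(x_n)\to N(x)$, each summand must converge, so $\nu_j(x_n)\to\nu_j(x)$ for every $j$. Suppose that $X$ is separable, let $\varepsilon>0$, and choose $j$ with $\nu_j(x)<\varepsilon$. All but finitely many $x_n$ then lie within $\varepsilon$ of a bounded subset of $E_j$. Hence $\{x_n\}$ is relatively compact in $X$. Its only possible cluster point is $x$, which proves (N3). $\square$

Assume (W), let $N$ be admissible, and put $J=\frac12N^2$. For $u\in H_1$ and $v\in H_2$, write $u+A^*v$ for the functional $x\mapsto\langle u,x\rangle+\langle v,Ax\rangle$. Let $X'$ be the space of these functionals. For $\xi\in X'$, the function $\xi-J$ attains its maximum by (W) and (N1), and the maximizer is unique by (N2). Denote the maximizer by $\Pi\xi$ and the maximum by $J^*(\xi)$, and set
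$$D(p,\xi)=J(p)-\xi(p)+J^*(\xi),\qquad p\in X.$$

**Lemma 2.9.** *Let $\xi\in X'$, $x=\Pi\xi$, $p\in X$, $u\in H_1$, $v\in H_2$ and $\alpha\in(0,1)$. Then*
$$2D(p,\xi)\ge\max\big\{\|p-x\|^2,\ a^{-2}\|Ap-Ax\|^2,\ (N(p)-N(x))^2\big\}, \tag{2.2}$$
$$D(p,\xi-u)\le D(p,\xi)-\langle u,x-p\rangle+\tfrac12\|u\|^2, \tag{2.3}$$
$$D(p,\xi-A^*v)\le D(p,\xi)-\langle v,Ax-Ap\rangle+\tfrac{a^2}2\|v\|^2, \tag{2.4}$$
$$D(p,(1-\alpha)\xi)\le(1-\alpha)D(p,\xi)+\alpha\big[J(p)-J(\Pi((1-\alpha)\xi))\big]. \tag{2.5}$$

*Proof.* Put $g=J-\xi$, so that $D(p,\xi)=g(p)-g(x)$. By (N2), for $0<t<1$,
$$g(x)\le g(x+t(p-x))\le(1-t)g(x)+tg(p)-\tfrac12t(1-t)\|p-x\|^2 .$$
Subtracting $g(x)$, dividing by $t$ and letting $t\to0$ gives the first bound in (2.2). The second is proved in the same way.

Maximality of $x$ on the line $\mathbb Rx$ gives $\xi(x)=N(x)^2$, so $J^*(\xi)=J(x)$. Thus $t\xi(p)\le t^2J(p)+J(x)$ for all $t>0$. It follows that $\xi(p)\le N(p)N(x)$, which yields the third bound.

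From the definitions,
$$D(p,\xi-u)=D(p,\xi)-\langle u,x-p\rangle+\sup_{z\in X}\big\{\langle u,x-z\rangle-D(z,\xi)\big\}.$$
By (2.2) the supremum is at most $\frac12\|u\|^2$. This proves (2.3), and (2.4) follows likewise from the second bound in (2.2). Finally, with $z=\Pi((1-\alpha)\xi)$,
$$J^*((1-\alpha)\xi)=(1-\alpha)(\xi(z)-J(z))-\alpha J(z)\le(1-\alpha)J^*(\xi)-\alpha J(z),$$
which gives (2.5). $\square$

Let $\mathcal K$ be the space of nonempty compact convex subsets of $H_1$, with the Hausdorff metric. The next lemma is the reason why Definition 2.2 needs no measurability assumption.

**Lemma 2.10.** *There are proximity operators $S_C$, $C\in\mathcal K$, with $F(S_C)=C$ and the following property. For every fixed $T$ and every procedure, the output on $(S_C,T)$ is a Borel function of $C$ with countable range. The output is taken to be $0$ if the procedure does not stop.*

*Proof.* Enumerate as $G_1,G_2,\dots$ the half-spaces $\{x:\langle x,u\rangle\le r\}$, where $r$ is rational and $u$ runs through a countable dense subset of $H_1\setminus\{0\}$. Each $C\in\mathcal K$ is the intersection of those $G_j$ that contain it. Define
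$$f_C(x)=\sup\{j^{-1}\operatorname{dist}(x,G_j)^2: C\subset G_j\}.$$
Let $f_{C,m}$ be the same supremum restricted to $j\le m$, with $\sup\emptyset=0$. These functions are convex and lie between $0$ and $\operatorname{dist}(\cdot,C)^2$, so they are continuous. The zero set of $f_C$ is $C$. Put
$$S_Cy=\operatorname{prox}_{f_C}y=\operatorname*{argmin}_x\big\{f_C(x)+\tfrac12\|x-y\|^2\big\}.$$
Then $S_C$ is firmly nonexpansive and $F(S_C)=C$ [2].

Fix $y$ and let $x=S_Cy$. We claim that $x=\operatorname{prox}_{f_{C,m}}y$ for all large $m$.

If $x\in C$, then $0\le f_C(x+w)\le\|w\|^2$ for all $w$, so $\partial f_C(x)=\{0\}$. Hence $y=x$, and this point minimizes every $f_{C,m}$.

If $x\notin C$, then $f_C>f_C(x)/2>0$ on a small ball about $x$. For large $m$, all terms with $j>m$ are below $f_C(x)/2$ on that ball. So $f_C=f_{C,m}$ there, and the claim follows because a local minimum of a convex function is global.

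The function $f_{C,m}$ depends only on which of the closed conditions $C\subset G_j$, $j\le m$, hold. By the claim, $C\mapsto S_Cy$ is therefore Borel with countable range for each fixed $y$. By induction on the number of evaluations, a procedure can observe only countably many finite lists of values, and each list occurs for a Borel set of $C$. The output is determined by the list. $\square$

## 3. Main results

We first treat the case in which (W) holds.

**Theorem 3.1.** *Assume* (W)*, and let $N$ be admissible with constant $a$. Let $S$ and $T$ be $k_1$- and $k_2$-demicontractive, with $I-S$ and $I-T$ demiclosed at zero, and suppose that $\Omega\neq\emptyset$. Let $0<\gamma<(1-k_2)/a^2$, and let $\alpha_n\in(0,1)$ and $\beta_n>0$ satisfy*

(a) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$0<\liminf\beta_n\le\limsup\beta_n<1-k_1$.*

*Starting from $\xi_1\in X'$, define*
$$\begin{cases}x_n=\Pi\xi_n, & \eta_n=\xi_n+\gamma A^*(T-I)Ax_n,\\ y_n=\Pi\eta_n, & \xi_{n+1}=(1-\alpha_n)\eta_n+\beta_n(Sy_n-y_n).\end{cases} \tag{3.1}$$
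*Then $\Omega$ has a unique element $p$ of least $N$-norm, and*
$$\|x_n-p\|\to0,\qquad\|Ax_n-Ap\|\to0,\qquad N(x_n)\to N(p).$$
*If $N$ satisfies* (N3)*, then $\|x_n-p\|_X\to0$.*

*Proof.* The sets $F(S)$ and $F(T)$ are weakly closed. Applying (W) and (N1) to a minimizing sequence shows that $p$ exists. It is unique because $\Omega$ is convex and $J$ is strictly convex.

Put
$$v_n=Ax_n-TAx_n,\quad u_n=y_n-Sy_n,\quad b_n=\frac{\beta_n}{1-\alpha_n},\quad\zeta_n=\eta_n-b_nu_n .$$
Then $\xi_{n+1}=(1-\alpha_n)\zeta_n$. From (1.1), (2.4) and (2.3),
$$D(p,\eta_n)\le D(p,\xi_n)-\tfrac\gamma2(1-k_2-\gamma a^2)\|v_n\|^2,$$
$$D(p,\zeta_n)\le D(p,\eta_n)-\tfrac{b_n}2(1-k_1-b_n)\|u_n\|^2 .$$
Write $d_n=D(p,\zeta_n)$ and $\rho_n=\|u_n\|^2+\|v_n\|^2$. By (a) and (b), there is $c>0$ such that $d_n\le D(p,\xi_n)-c\rho_n$ for all large $n$. By (2.5),
$$D(p,\xi_{n+1})\le(1-\alpha_n)d_n+\alpha_n\big(J(p)-J(x_{n+1})\big). \tag{3.2}$$
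Hence, for all large $n$,
$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\sigma_n,\qquad\sigma_n:=J(p)-J(x_{n+1})-\frac{c\rho_{n+1}}{\alpha_n}. \tag{3.3}$$
Also, (2.2) and (2.4), with $x_n$ in place of $p$, give
$$\|x_n-y_n\|^2\le2D(x_n,\eta_n)\le a^2\gamma^2\|v_n\|^2. \tag{3.4}$$

We show that $\limsup\sigma_n\le0$. Suppose that $\sigma_n\ge\varepsilon>0$ along a subsequence. Along it,
$$J(x_{n+1})\le J(p)-\varepsilon\qquad\text{and}\qquad c\rho_{n+1}\le\alpha_nJ(p)\to0 .$$
By (W) we may assume that $x_{n+1}\rightharpoonup z\in X$ and $Ax_{n+1}\rightharpoonup Az$. By (3.4), $y_{n+1}\rightharpoonup z$ as well. Demiclosedness now gives $z\in\Omega$, while (N1) gives $J(z)\le J(p)-\varepsilon$. This contradicts the choice of $p$.

Lemma 2.3 applied to (3.3) yields $d_n\to0$. By (3.2), $D(p,\xi_{n+1})\le d_n+\alpha_nJ(p)\to0$. The conclusions follow from (2.2) and (N3). $\square$

For $X=H_1$, $N=\|\cdot\|$ and $a=\|A\|$, the map $\Pi$ is the identity and (3.1) is (1.3). So Theorem 3.1 contains [20, Theorem 3.1].

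We now turn to the converse.

**Theorem 3.2.** *Suppose that* (W) *fails, and let $Q$ and $M=A^{-1}(Q)$ be as in Lemma 2.6.*

(i) *There is no Borel map $\mathcal K\to H_1$ that returns the point of $C\cap M$ whenever this set is a singleton.*

(ii) *For every method of finite height there is $C\in\mathcal K$ such that problem* (1.2) *with $S=S_C$ and $T=P_Q$ has exactly one solution, and the method does not solve it.*

*Proof.* *Step 1: a family of compact convex sets.* Let $\Sigma$ be the set of finite sequences of nonnegative integers. Write $|\sigma|$ for the length of $\sigma$, and $\sigma i$ for its extension by $i$. A *tree* is a nonempty subset of $\Sigma$ that contains all initial segments of its members. A *branch* is an infinite sequence $b$ whose initial segments $b|k$ all belong to the tree. The trees form a closed subset of $\{0,1\}^\Sigma$.

Let $z_n\to h$ be as in Lemma 2.6. Put $z_{(0)}=z_1$ and $e=z_1-h\ne0$. For every other nonempty $\sigma$, choose a term $z_\sigma$ of the sequence in such a way that
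$$\sum_{\sigma\ne\emptyset,(0)}\|z_\sigma-h\|\le\tfrac18\|e\|. \tag{3.5}$$

For a tree $\tau$, let $\mathcal F_\tau$ consist of the functions $\mu:\Sigma\to[0,1]$ that vanish outside $\tau$ and satisfy
$$\mu(\emptyset)=1,\qquad\sum_i\mu(\sigma i)\le\mu(\sigma)\quad(\sigma\in\Sigma). \tag{3.6}$$
This set is nonempty, convex, and compact in the product topology. Define
$$\Phi(\mu)=h+\sum_{\sigma\ne\emptyset}2^{-|\sigma|}\mu(\sigma)(z_\sigma-h),\qquad C_\tau=\Phi(\mathcal F_\tau).$$
By (3.5), $\Phi$ is a continuous affine map into $H_1$, so $C_\tau\in\mathcal K$.

Suppose that $\tau$ and $\tau'$ agree on a finite tree $\tau_0$. Setting any $\mu\in\mathcal F_\tau$ to zero outside $\tau_0$ produces an element of $\mathcal F_{\tau'}$, and moves $\Phi(\mu)$ by at most $\sum_{\sigma\notin\tau_0}\|z_\sigma-h\|$. Hence $\tau\mapsto C_\tau$ is continuous.

*Step 2: trees with one branch.* Let $\tau$ have exactly one branch $b$, and let $\mu\in\mathcal F_\tau$. By (3.6), the numbers $m_k=\sum_{|\sigma|=k}\mu(\sigma)$ are at most $1$. By (2.1), $\Phi(\mu)\in M$ if and only if $\sum_{k\ge1}2^{-k}m_k=1$. This happens exactly when all the inequalities in (3.6) are equalities.

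In that case, each node of positive mass has an immediate extension of positive mass, so it lies on a branch. Thus $\mu$ equals $1$ on the initial segments of $b$ and vanishes elsewhere. Consequently
$$C_\tau\cap M=\{p_\tau\},\qquad p_\tau=\sum_{k\ge1}2^{-k}z_{b|k}.$$
By (3.5), $\langle p_\tau-h,e\rangle$ is at least $\frac38\|e\|^2$ if $b$ begins with $0$, and at most $\frac18\|e\|^2$ otherwise. With $r_0=\langle h,e\rangle+\frac14\|e\|^2$, we obtain
$$\langle p_\tau,e\rangle>r_0\quad\Longleftrightarrow\quad b\text{ begins with }0. \tag{3.7}$$

*Step 3: no Borel function gives $\langle p,e\rangle$.* Suppose that $\varphi:\mathcal K\to[-\infty,\infty]$ is Borel and that
$$\varphi(C)=\langle p,e\rangle\quad\text{whenever } C\cap M=\{p\}. \tag{3.8}$$
Then $\mathcal G=\{\tau:\varphi(C_\tau)>r_0\}$ is Borel, so it is of class $\mathbf\Sigma^0_\kappa$ for some countable $\kappa$. By Lemma 2.5, choose a Borel set $B\subset\{0,1\}^{\mathbb N}$ outside this class. Choose also closed sets $F_0,F_1\subset\mathbb N^{\mathbb N}$ and continuous bijections $g_0:F_0\to B$ and $g_1:F_1\to\{0,1\}^{\mathbb N}\setminus B$. Writing $ib$ for the sequence $b$ preceded by $i$, put
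$$P=\{(g_i(b),\,ib): i\in\{0,1\},\ b\in F_i\}.$$
The set $P$ is closed. For each $s\in\{0,1\}^{\mathbb N}$ there is exactly one $b_s$ with $(s,b_s)\in P$, and $b_s$ begins with $0$ if and only if $s\in B$. Define the tree
$$\tau(s)=\{b|k:\ k\ge0,\ (s',b)\in P,\ s'|k=s|k\}.$$
Whether $\sigma\in\tau(s)$ depends only on the first $|\sigma|$ terms of $s$, so $s\mapsto\tau(s)$ is continuous. Since $P$ is closed, $b_s$ is the only branch of $\tau(s)$. By (3.7) and (3.8),
$$B=\{s:\tau(s)\in\mathcal G\}.$$
This makes $B$ a $\mathbf\Sigma^0_\kappa$ set, a contradiction. Hence no Borel $\varphi$ satisfies (3.8).

*Step 4: conclusion.* A map $\psi$ as in (i) would give such a function, namely $\varphi(C)=\langle\psi(C),e\rangle$. This proves (i).

For (ii), run the method on $(S_C,P_Q)$, whose solution set is $C\cap M$. By Lemma 2.10,
$$\varphi(C)=\limsup_{n_r\to\infty}\cdots\limsup_{n_1\to\infty}\langle x_{n_1,\dots,n_r}(C),e\rangle$$
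is Borel. So (3.8) fails for some $C$, and the method does not solve the corresponding problem. $\square$

The failure of (W) also destroys minimum-norm solutions, whichever equivalent norm is used.

**Theorem 3.3.** *Suppose that* (W) *fails, and let $M$ be as in Lemma 2.6. For every equivalent norm $N$ on $X$ there is $C\in\mathcal K$ such that $C\cap M$ is nonempty and has no element of least $N$-norm.*

*Proof.* Fix $z\in M$ and put $w_n=z_n-z$ and $w=h-z\neq0$. Discarding finitely many terms, we may assume that $\langle w_n,w\rangle\ge\frac12\|w\|^2$ for all $n$. Let $R=N(z)+\sup_nN(w_n)$. For nonnegative $\lambda\in\ell^1$ write $x(\lambda)=z+\sum\lambda_nw_n$, and let
$$\Lambda=\{\lambda\in\ell^1:\lambda\ge0,\ N(x(\lambda))\le R\}.$$
The set $\Lambda$ contains all coordinate unit vectors. Since $\langle x(\lambda)-z,w\rangle\ge\frac12\|w\|^2\sum\lambda_n$, it is bounded in $\ell^1$. Choose $\delta>0$ with $\delta\sum\lambda_n\le\frac12$ on $\Lambda$, and put
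$$g_m(\lambda)=\delta\sum_n\lambda_n+\sum_{n\ge m}\lambda_n .$$
On $\Lambda$ we have $\limsup_mg_m\le\frac12$. Each finite convex combination of the $g_m$, however, is at least $1$ at a suitable unit vector. By Lemma 2.4, some $f=\sum c_mg_m$, with $c_m\ge0$ and $\sum c_m=1$, does not attain its supremum $s>0$ on $\Lambda$. Here
$$f(\lambda)=\sum f_n\lambda_n,\qquad f_n=\delta+c_1+\dots+c_n\to1+\delta .$$

The points $u_n=z+(s/f_n)w_n$ lie in $M$, are bounded in $X$, and converge in $H_1$ to $u=z+sw/(1+\delta)\notin M$. Their closed convex hull in $H_1$ is the compact set
$$C=\Big\{\sum\theta_nu_n+\Big(1-\sum\theta_n\Big)u:\ \theta_n\ge0,\ \sum\theta_n\le1\Big\}.$$
By (2.1),
$$C\cap M=\{x(\lambda):\lambda\in\ell^1,\ \lambda\ge0,\ f(\lambda)=s\}.$$
Every point of this set has norm greater than $R$, since $f$ does not attain $s$ on $\Lambda$.

On the other hand, choose $\lambda^j\in\Lambda$ with $f(\lambda^j)\to s$, and put $t_j=s/f(\lambda^j)$. Then $x(t_j\lambda^j)\in C\cap M$ and
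$$N(x(t_j\lambda^j))\le R+(t_j-1)(R+N(z))\to R .$$
So the infimum of $N$ on $C\cap M$ equals $R$ and is not attained. $\square$

These results combine into the following characterization.

**Theorem 3.4.** *For $X$ and $A$ as in Section 1, the following are equivalent.*

(i) *Condition* (W) *holds.*

(ii) *The graph of $A$ is an $F_\sigma$ subset of $H_1\times H_2$.*

(iii) *There is an equivalent norm on $X$ in which every nonempty set $C\cap A^{-1}(Q)$, with $C\subset H_1$ and $Q\subset H_2$ closed and convex, has an element of least norm.*

(iv) *For all $k_1,k_2<1$, some method of height one solves every consistent problem* (1.2) *in which $S$ and $T$ are $k_1$- and $k_2$-demicontractive and $I-S$, $I-T$ are demiclosed at zero.*

(v) *Some method of finite height solves every problem* (1.2) *in which $S$ and $T$ are firmly nonexpansive and the solution is unique.*

*Moreover,* (iv) *holds with convergence in the norm of $X$ if and only if* (W) *holds and $X$ is separable.*

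*Proof.* Lemma 2.6 gives (i)$\Leftrightarrow$(ii). Lemma 2.8 and Theorem 3.1 give (i)$\Rightarrow$(iv). Applied with $S=P_C$ and $T=P_Q$, they also give (i)$\Rightarrow$(iii). Taking $k_1=k_2=0$ shows that (iv)$\Rightarrow$(v). Theorem 3.2 gives (v)$\Rightarrow$(i), and Theorem 3.3 gives (iii)$\Rightarrow$(i).

If (W) holds and $X$ is separable, then Lemma 2.8 supplies (N3), so (3.1) converges in $X$.

Conversely, suppose that (iv) holds with convergence in $X$. Then (W) holds. Run the method for $k_1=k_2=0$ on $S=S_{\{x\}}$ and $T=I$, where $x\in X$. Its outputs converge to $x$ in $X$. By Lemma 2.10, they all lie in one countable set that does not depend on $x$. Hence $X$ is separable. $\square$

## 4. Applications

### 4.1. Split feasibility problems and reflexivity

Let $E$ be a separable Banach space and $L:E\to H_1$ a bounded linear operator. Consider the problem
$$\text{find } x\in E\text{ such that } Lx\in F(S). \tag{4.1}$$
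Methods are defined as before, with outputs in $E$ and weak limits in $E$.

**Theorem 4.1.**

(i) *If $L(E)$ is an $F_\sigma$ set and $k<1$, then some method of height one converges in norm to a solution of every consistent problem* (4.1) *in which $S$ is $k$-demicontractive and $I-S$ is demiclosed at zero.*

(ii) *If $L(E)$ is not an $F_\sigma$ set, then no method of finite height solves every consistent problem* (4.1) *with $S$ firmly nonexpansive.*

(iii) *The space $E$ is reflexive if and only if case* (i) *occurs for every bounded $L:E\to\ell^2$.*

(iv) *If $E$ is $c_0$, $C[0,1]$ or $L^1(0,1)$, then case* (ii) *occurs for every injective $L$.*

*Proof.* Give $X=L(E)$ the quotient norm, take $A=0$, and apply Theorem 3.4. For (i), compose the iterates with a continuous right inverse of $L:E\to X$, which exists by the Bartle–Graves theorem [1]. For (ii), applying $L$ to the outputs of a successful method would give a method as in Theorem 3.4(v).

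(iii) If $E$ is reflexive, the image of its unit ball is weakly compact, so $L(E)$ is an $F_\sigma$ set. Otherwise choose $z\in E^{**}\setminus E$ with $\|z\|\le1$. The space $E+\mathbb Rz$ is separable, so some sequence $\{f_j\}$ in the unit ball of $E^*$ separates its points. Put $Lx=(2^{-j}f_j(x))_j$. The vector $(2^{-j}z(f_j))_j$ is not in $L(E)$, but by Goldstine's theorem it lies in the closure of the image of the unit ball. Thus (W) fails.

(iv) Suppose that $L$ is injective and has $F_\sigma$ range. By Lemma 2.8, $E$ has an equivalent norm whose unit ball is compact in a Hausdorff locally convex topology. So $E$ is isomorphic to a dual space [18]. Separable dual spaces have the Radon–Nikodým property, and the three listed spaces do not [10]. $\square$

In particular, (ii) applies to every injective integral operator with bounded kernel from $L^1(0,1)$ or $C[0,1]$ into $L^2(0,1)$.

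### 4.2. Solutions with prescribed regularity

Let $A$ be bounded on $H_1$. Then (W) says simply that the closure in $H_1$ of the unit ball of $X$ lies in $X$. Take $H_1=L^2(0,1)$, or $H_1=\ell^2$ when $X=\ell^1$. For the problems in Theorem 3.4(iv), we obtain the following classification.

| Space $X$ | What can be guaranteed |
|---|---|
| $\ell^1$; $L^p$ with $2\le p<\infty$; $W^{1,p}$ with $1<p<\infty$ | Convergence to a solution in the norm of $X$ |
| $L^\infty$; $BV$ | Convergence in $H_1$ to a solution in $X$, but not convergence in $X$ |
| $C[0,1]$; $W^{1,1}$ | No method of finite height always finds a solution in $X$ |

In the first two rows the unit balls are closed in $H_1$, and only the spaces in the first row are separable. In the last row, increasingly steep ramps are bounded in $X$ and converge in $L^2$ to a step function.

For $X=\ell^1$, the norm $N(x)=(\|x\|_1^2+\|x\|_2^2)^{1/2}$ is admissible with any positive $a\ge\|A\|$, and it satisfies (N3) by Scheffé's lemma. Here $\Pi$ is soft thresholding:
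$$(\Pi\xi)_i=\operatorname{sign}(\xi_i)(|\xi_i|-t)_+,\qquad\text{where } t=\sum_i(|\xi_i|-t)_+ .$$
So (3.1) is a thresholding iteration that converges in the $\ell^1$ norm.

The operator matters as well as the space. For $Ax=\sum_ix_i$ on $\ell^1$, the vectors with $n$ entries equal to $1/n$ tend to $0$ in $\ell^2$ and violate (W). The proof of Theorem 3.2 therefore applies with $Q=\{1\}$. The single constraint $\sum_ix_i=1$ makes the class of problems unsolvable.

### 4.3. Split variational inequality, minimization and zero problems

Let $f:H_1\to H_1$ and $g:H_2\to H_2$ be $\alpha$-inverse strongly monotone, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. Following [7], we seek $x\in X\cap C$ with $Ax\in Q$ such that
$$\langle f(x),u-x\rangle\ge0\quad(u\in C),\qquad\langle g(Ax),v-Ax\rangle\ge0\quad(v\in Q). \tag{4.2}$$

**Theorem 4.2.** *If* (W) *holds and* (4.2) *is consistent, then Theorem 3.1 applies with $S=P_C(I-\lambda f)$, $T=P_Q(I-\lambda g)$, $0<\lambda\le2\alpha$ and $k_1=k_2=0$. The limit is the solution of* (4.2) *of least $N$-norm.*

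*If* (W) *fails, then no method of finite height based on evaluations of $f$ and $g$ solves all consistent problems* (4.2)*. This holds even if $\alpha=1$, $C=H_1$, $Q=H_2$, and $f$ and $g$ are gradients of convex functions.*

*Proof.* The mappings $S$ and $T$ are nonexpansive, and their fixed points are the solutions of the two variational inequalities [2]. This proves the first assertion.

For the second, take the proximity operators $S$ and $T$ of Theorem 3.2, and put $f=I-S$ and $g=I-T$. These are $1$-inverse strongly monotone gradients of Moreau envelopes [2]. Evaluating them is equivalent to evaluating $S$ and $T$, and the unconstrained problem (4.2) is then (1.2). $\square$

**Remark 4.3.** We close with the scope of these results.

(1) In Theorem 3.1, the norm $N$ may differ from the given norm, and no rate of convergence is asserted. The map $\Pi$ does not depend on $S$ or $T$, but in general it requires an auxiliary convex minimization.

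(2) The solutions $p_\tau$ used in Theorem 3.2 satisfy $\|p_\tau\|_X\le\sup_n\|z_n\|_X$. Knowing this bound on the solution in advance therefore does not help.

(3) The map $(C,y)\mapsto P_Cy$ is continuous on $\mathcal K\times H_1$. Hence Theorem 3.2(ii) also holds with $S=P_C$, that is, for the ordinary split feasibility problem, provided that the rules of the method are Borel.

(4) The mappings $S$ and $T$ act on Hilbert spaces throughout. Mappings that are demicontractive with respect to the norm of $X$ are not covered.
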